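# Coordinatewise Recovery in Sparse Regression: Upper and Lower bounds for Every Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the individual coefficients of an $s^*$-sparse vector can be recovered from $n$ linear measurements with Gaussian noise, when the design is given and small nonzero coefficients are allowed. For every design with restricted strong convexity (RSC), we determine the minimax error of every coefficient and every linear functional, up to logarithmic factors and the restricted condition number. This error is the value of an explicit convex program, and a debiased estimator attains it.

Our main contribution is the lower bound, which holds for every matrix and every estimator. It shows that a form of incoherence is necessary for $\ell_\infty$ recovery. The same method shows that no matrix with at least $2n$ normalized columns allows root-$n$ estimation of all coefficients once $s^*/\sqrt n\to\infty$. For Gaussian matrices we obtain the rate up to constants.

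## 1 Introduction

In sparse linear regression we observe $y=A\bar x+\eta$, where $A\in\mathbb R^{n\times d}$ is known, $\bar x$ has at most $s^*$ nonzero entries, and $\eta$ is noise of level $\sigma$. Suppose the columns have norm $\sqrt n$. Then all well-conditioned designs have essentially the same $\ell_2$ error, $\sigma\sqrt{s^*\log d/n}$ [5, 6]. Variable selection concerns single coefficients, for which one hopes for the much smaller error $\sigma\sqrt{\log d/n}$.

Somani, Gupta, Jain and Netrapalli [20] pose support recovery as $\ell_\infty$ estimation and analyze orthogonal matching pursuit (OMP) under RSC. Their guarantee involves an incoherence-like parameter $\gamma$, and their Gaussian corollary needs $n\gtrsim(s^*)^2\log d$. Their lower bounds apply only to OMP. Nonconvex penalties avoid incoherence if *all* nonzero coefficients are large [17]. Without that assumption, the usual fixed-design guarantees need incoherence of $A$, or of $A$ against a second matrix [12, 14, 18, 22]. This raises the question of which designs permit coordinatewise recovery by any method.

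Earlier lower bounds are of three kinds:

- **a)** Over convex parameter sets, and for compressible signals, the error is governed by a modulus of continuity [1, 10, 14]. The hard signals in these arguments are dense.
- **b)** For exactly sparse signals, rates are known for special matrices [8, 15], and for random designs with unknown covariance when $s^*$ is well below $\sqrt d$ [3, 13].
- **c)** Chen, Li, Tian and Zhu [7] show that about $(s^*)^2$ measurements are needed for $\ell_\infty$ recovery when the *noise* may be chosen with knowledge of the design.

None of these determines the error for a general given matrix with exactly sparse signals and independent noise. Under RSC, two sparse vectors that are hard to distinguish are close, so two-point arguments give only $\sigma/\sqrt n$. The general theory for unions of convex sets [4] leaves a gap of $\sqrt{s^*\log d}$.

We close this gap up to logarithmic factors and the restricted condition number $\widetilde\kappa$. For columns of norm $\sqrt n$, put
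$$\Gamma(c)=\min_{m\in\mathbb R^n}\Big\{\sigma\|m\|_2+\frac{\sigma s^*}{\sqrt n}\|c-A^Tm\|_\infty\Big\}.$$
We prove that the minimax error $\mathcal R(c)$ for estimating $\langle c,\bar x\rangle$ satisfies
$$\frac{\Gamma(c)}{600\sqrt{\log 2s^*}}\ \le\ \mathcal R(c)\ \le\ C\,\widetilde\kappa\sqrt{\log d}\;\Gamma(c).\tag{1.1}$$
The upper bound uses RSC and follows the standard debiasing argument. The lower bound needs no assumption on $A$ and, to our knowledge, is the first of its kind. Neither logarithm can be removed. The method also gives the following results.

- Every estimator yields a nearly unbiased linear correction whose variance is at most the estimator's worst-case mean squared error (Theorem 4.3).
- For every matrix, all but $2n$ coefficients have minimax error at least of order $\sigma s^*/\big(n\sqrt{\log(2+s^*/\sqrt n)}\big)$ (Theorem 4.4).
- For a typical Gaussian matrix and $s^*\le d^{1/3}$, a coefficient of size $\sigma s^*\log d/(80n)$ can be hidden from any procedure that returns $d/10$ candidate indices (Theorem 4.5).

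The main idea is that, under Gaussian noise, exactly sparse random vectors can imitate a shift by an arbitrary *dense* vector of small $\ell_1$ norm. The construction uses moment matching, in the tradition of [16]. A related effect is known for a location parameter with sparse outliers [15]. We compare the resulting mixtures one jump at a time, as in Lindeberg's replacement method, which makes the argument work for arbitrary correlations among the columns.

**Notation:** $A_i$ is the $i$th column of $A$, and $e_i$ is the $i$th standard basis vector. A vector is $s$-sparse if it has at most $s$ nonzero entries. $\|M\|_{\max}$ is the largest absolute entry of $M$. The letter $g$ denotes a standard Gaussian vector independent of everything else. $\mathrm{TV}$ is the total variation distance between laws. Logarithms are natural unless a base is shown, $d\ge2$, and $C$ denotes universal constants.

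## 2 Preliminaries and Setting

The matrix $A\neq0$ is fixed, and
$$y=A\bar x+\eta,\qquad \|\bar x\|_0\le s^*,\qquad \eta\sim\mathcal N(0,\sigma^2I_n),\quad\sigma>0.\tag{2.1}$$
Let $\rho_1^+=\max_i\|A_i\|_2^2$ and $\tau=\sigma/\sqrt{\rho_1^+}$. With the usual normalization, $\tau=\sigma/\sqrt n$.

**Definition 2.1 (RSC).** *Let $\rho_s^-$ be the minimum of $\|Ah\|_2^2$ over $s$-sparse unit vectors, and let $\widetilde\kappa_s=\rho_1^+/\rho_s^-$. We say that $A$ satisfies RSC with condition number $\widetilde\kappa$ if $\widetilde\kappa_s\le\widetilde\kappa$ for some integer $s\ge1+8\widetilde\kappa s^*$.*

This is the requirement of [20], without its logarithmic factor.

**Definition 2.2 (Modulus).** *For $c\in\mathbb R^d$ and $r>0$, let*
$$\omega(c;r)=\max_{\|Ah\|_2\le\sigma,\ \|h\|_1\le r}\langle c,h\rangle=\min_m\big\{\sigma\|m\|_2+r\|c-A^Tm\|_\infty\big\},\tag{2.2}$$
*and let $\Gamma(c)=\omega(c;s^*\tau)$.*

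The two expressions agree by the minimax theorem, applied to $\langle c-A^Tm,h\rangle+\sigma\|m\|_2$ with $\|h\|_1\le r$. The second shows that $\omega(c;\alpha r)\le\alpha\,\omega(c;r)$ for $\alpha\ge1$.

We consider two questions. Estimators and tests may be randomized, may know $A,\sigma,s^*$, and have unlimited running time.

1. **Coordinatewise error.** $\mathcal R(c)$ is the infimum of all $R$ such that some estimator $\hat f$ satisfies $P\{|\hat f-\langle c,\bar x\rangle|\le R\}\ge0.9$ for every $s^*$-sparse $\bar x$. We define $\mathcal R_\infty$ in the same way with the loss $\|\hat x-\bar x\|_\infty$.
2. **Support recovery.** $\mathrm{err}_j(b)$ is the infimum, over tests of $\bar x_j=0$ against $\bar x_j=b$, of the sum of the two worst-case error probabilities over $s^*$-sparse $\bar x$.

---
**Algorithm 1** Debiased estimation of a finite family $\mathcal C\subset\mathbb R^d$ of functionals

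1. Set $\ell=\sqrt{2\log(2(d+|\mathcal C|)/\delta)}$.
2. Let $\hat x$ minimize $\|x\|_1$ subject to $\|A^T(y-Ax)\|_\infty\le\sigma\ell\sqrt{\rho_1^+}$.
3. For each $c\in\mathcal C$, let $m_c$ attain the minimum in (2.2) with $r=s^*\tau$.
4. Return $\hat f_c=\langle c,\hat x\rangle+\langle m_c,y-A\hat x\rangle$.

---

Table 1: Lower bounds for coordinatewise recovery, with normalized columns and $\sigma=1$. Constants are omitted.

| Work | Design | Signal | Noise | Lower bound |
|---|---|---|---|---|
| [1, 10, 14] | any | convex class or compressible | Gaussian | modulus of the class |
| [3, 13] | random, unknown covariance | sparse | Gaussian | $s^*\log d/n$ |
| [7] | random | sparse | adversarial | $n\gtrsim(s^*)^2$ needed |
| Theorem 4.2 | any | sparse | Gaussian | $\Gamma(c)/\sqrt{\log 2s^*}$ |
| Theorem 4.4 | any with $d\ge2n$ | sparse | Gaussian | $s^*/\big(n\sqrt{\log(2+s^*/\sqrt n)}\big)$ |
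| Theorem 4.5 | a typical standard Gaussian matrix | sparse | Gaussian | $s^*\log d/n$ |

Section 3 gives the upper bounds, Section 4 the lower bounds, and Section 5 two examples. Complete proofs are in the appendices.

## 3 Upper bounds

**Theorem 3.1 (Coordinatewise error under RSC).** *Suppose $A$ satisfies RSC with condition number $\widetilde\kappa$. With probability at least $1-\delta$, Algorithm 1 satisfies, for all $c\in\mathcal C$,*
$$\big|\hat f_c-\langle c,\bar x\rangle-\langle m_c,\eta\rangle\big|\le16\,\widetilde\kappa\,\ell\,\tau\,\|\bar x\|_0\,\|c-A^Tm_c\|_\infty\tag{3.1}$$
*and*
$$|\hat f_c-\langle c,\bar x\rangle|\le16\,\widetilde\kappa\,\ell\,\Gamma(c).\tag{3.2}$$
*Inequality (3.1) holds for any choice of the vectors $m_c$.*

**Remark 1:** Step 2 is the Dantzig selector [6], and step 4 is the correction of [12, 21, 22]. We claim no novelty for this estimator. Step 2 enters only through its $\ell_1$ error, so OMP can be substituted with its own error bound.

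**Remark 2:** Take $\mathcal C=\{e_1,\dots,e_d\}$ and select $j$ when $|\hat f_{e_j}|>16\widetilde\kappa\ell\,\Gamma(e_j)$. With probability $1-\delta$, this selects no zero coefficient and selects every coefficient above twice its threshold. The remaining coefficients may have any size.

The next bound, due to Juditsky and Nemirovski [14], assumes incoherence in place of RSC. We prove a converse in Section 4.

**Theorem 3.2 ($\ell_\infty$ error under incoherence).** *Let $M\in\mathbb R^{d\times n}$ have rows of norm at most $R/\sigma$, and let $\|MA-I\|_{\max}\le\mu$. Put $t=R\sqrt{2\log(2d/\delta)}$. Let $\hat x$ minimize $\|x\|_1$ subject to $\|M(y-Ax)\|_\infty\le t$. If $4\mu\|\bar x\|_0\le1$, then $\|\hat x-\bar x\|_\infty\le4t$ with probability at least $1-\delta$.*

### 3.1 Gaussian ensemble

**Corollary 3.2.1.** *Let $A$ have independent $\mathcal N(0,1)$ entries, and let $n\ge Cs^*\log d$. With probability $1-o(1)$ over $A$ as $d\to\infty$,*
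$$\mathcal R_\infty\le C\sigma\Big(\sqrt{\frac{\log d}{n}}+\frac{s^*\log d}{n}\Big).$$

See Appendix B for the proofs.

## 4 Lower bounds

This section establishes two points:

- The modulus $\Gamma$ limits every estimator, on every design.
- When $d\ge 2n$, no design avoids an error of about $\sigma s^*/n$.

The maximizer $h$ in (2.2) is generally dense, so it cannot serve as a signal. We replace it by two random sparse vectors whose means differ by $h$.

Fix an integer $L\ge1$ and put $\theta=\sqrt L/4$. Bernstein's inequality states that $|p'(0)|\le(L/\theta)\max_{[-\theta,\theta]}|p|$ for polynomials $p$ of degree at most $L$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-\theta,\theta]$ with
$$\int p\,d\nu=p'(0)\quad(\deg p\le L),\qquad |\nu|([-\theta,\theta])\le4\sqrt L.\tag{4.1}$$
In particular, $\nu$ has total mass zero.

Given $h\in\mathbb R^d$, place the positive part of $h_i\nu$ on the $i$th coordinate axis through the map $t\mapsto te_i$. Summing over $i$ gives a measure $\Lambda^+$ on $\mathbb R^d$. Define $\Lambda^-$ from the negative parts in the same way. The two measures have the same total mass
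$$\lambda\le2\sqrt L\,\|h\|_1.$$
Let $X^\pm$ be the sum of the points of a Poisson process with intensity $\Lambda^\pm$. Then
$$\operatorname{supp}X^\pm\subseteq\operatorname{supp}h,\qquad \mathbb E\|X^\pm\|_0\le2\sqrt L\,\|h\|_1.\tag{4.2}$$

The cumulants of $X^+$ and $X^-+h$ agree up to order $L$. The next lemma shows that Gaussian noise masks the higher ones. Write $\epsilon_L=2^{(1-L)/2}$.

**Lemma 4.1 (Sparse vectors imitate a dense shift).** *Let $B$ be any matrix with $d$ columns, each of norm at most one. There is a matrix $G\succeq0$, depending only on $B$ and $\nu$, with $G_{ii}\le\epsilon_L^2$, such that for every $h$,*
$$\mathrm{TV}\big(BX^++g,\ BX^-+Bh+g\big)\le\tfrac12\sqrt{h^TGh}\le\tfrac12\epsilon_L\|h\|_1.$$

**Proof Sketch** (see Appendix C.1 for details): Move the intensity linearly from $\Lambda^-$ to $\Lambda^+$ while removing the shift $Bh$. The derivative along this path involves only one additional jump, and hence one column at a time. By (4.1), its linear part cancels the shift and its terms of orders $2,\dots,L$ vanish. $\square$

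### 4.1 Arbitrary designs

**Theorem 4.2 (Lower bound for every design).** *Let $r_-=s^*\tau/(60\sqrt{\log2s^*})$. For every $A$, every $s^*\ge1$ and every $c$,*
$$\mathcal R(c)\ge\frac{\omega(c;r_-)}{10}\ge\frac{\Gamma(c)}{600\sqrt{\log2s^*}}.$$
*Moreover, $\mathrm{err}_j(b)\ge1/3$ whenever $0\le b\le\omega(e_j;r_-)$.*

Together with Theorem 3.1, this proves (1.1). The same two bounds hold for $\mathcal R_\infty$, with $\max_j\Gamma(e_j)$ in place of $\Gamma(c)$. By Remark 2, $\Gamma(e_j)$ is also the size at which coefficient $j$ becomes detectable, up to the same factors.

The next consequence does not use RSC.

**Corollary 4.2.1 (Incoherence is necessary).** *Suppose $\mathcal R_\infty\le V\tau$. Then (2.2), with $r=r_-$ and $c=e_1,\dots,e_d$, produces a matrix $M$ whose rows have norm at most $10V\tau/\sigma$ and which satisfies*
$$\|MA-I\|_{\max}\le\frac{600V\sqrt{\log2s^*}}{s^*}.$$
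*With this $M$, the linear program of Theorem 3.2 has error at most $40V\tau\sqrt{2\log(2d/\delta)}$ for sparsity up to $s^*/(2400V\sqrt{\log2s^*})$.*

Thus, if any estimator attains $\ell_\infty$ error $\tau$ up to logarithms, then convex programming does too, at a sparsity smaller only by logarithms.

For mean squared error, the variance term can be obtained with constant one.

**Theorem 4.3 (Linearization of an arbitrary estimator).** *Suppose some estimator satisfies $\mathbb E(\hat f-\langle c,\bar x\rangle)^2\le R^2$ for all $s^*$-sparse $\bar x$. Then there is $m\in\mathbb R^n$ with*
$$\sigma\|m\|_2\le R,\qquad s^*\tau\,\|c-A^Tm\|_\infty\le10R\sqrt{\log2s^*}.$$

**Remark 3:** Assume RSC and use this $m$ in Algorithm 1. By (3.1), the error is a centered Gaussian of variance at most $R^2$ plus a remainder. With probability $1-\delta$, the remainder is at most
$$160\,\widetilde\kappa\,\ell\sqrt{\log2s^*}\;\frac{\|\bar x\|_0}{s^*}\,R.$$
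So debiasing matches any estimator, including its leading constant, at slightly smaller sparsity. The sparse Cramér–Rao bounds of [2] assume unbiasedness or a prescribed bias gradient. Theorem 4.3 assumes neither.

### 4.2 A barrier common to all designs

**Theorem 4.4 (Square-root barrier).** *Let $A$ be any $n\times d$ matrix. Put*
$$u=\frac{s^*}{\sqrt n},\qquad b_*=\frac{\tau u}{250\sqrt{\log(2+u)}}.$$
*With fewer than $2n$ exceptions, every index $j$ satisfies $\mathrm{err}_j(b)\ge4/5$ for all $0\le b\le b_*$, and hence $\mathcal R(e_j)\ge b_*/2$.*

Suppose $d\ge2n$ and the columns have norm at most $\sqrt n$. Then error $O(\sigma/\sqrt n)$ for each coefficient forces $s^*=O(\sqrt n)$, with no logarithmic loss. Likewise, $\mathcal R_\infty=O(\sigma\sqrt{\log d/n})$ forces $n\gtrsim(s^*)^2/(\log d\,\log\log d)$. No choice of measurement matrix avoids these limits.

### 4.3 Gaussian ensemble

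In [20] the estimated support may be larger than the true one. For Gaussian matrices, even a very large expansion does not help.

**Theorem 4.5.** *Let $A$ have independent $\mathcal N(0,1)$ entries, with $2\le s^*\le d^{1/3}$ and $n\ge s^*\log d$. With probability $1-o(1)$ over $A$ as $d\to\infty$, the following hold:*

- *For every procedure that returns a set $\hat S$ of at most $d/10$ indices, there are an $s^*$-sparse $\bar x$ and an index $j$ with $\bar x_j\ge\sigma s^*\log d/(80n)$ and $P\{j\in\hat S\}\le1/4$.*
- *$\mathcal R_\infty\ge C^{-1}\sigma\big(\sqrt{\log d/n}+s^*\log d/n\big)$.*

This matches Corollary 3.2.1 up to constants. In this range, the rate $\sigma\sqrt{\log d/n}$ is attainable exactly when $n\gtrsim(s^*)^2\log d$, which is the sample size in [20, Corollary 3.3.2].

**Remark 4:** The hard signals contain small coefficients and depend on the realized matrix. The theorem is therefore consistent with guarantees that assume all nonzero coefficients are large [17, 20]. It is also consistent with guarantees that fix the signal before drawing the matrix [7, 13].

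## 5 Examples

**One hard coefficient.** Consider the matrix of [20, (4.2)] with a single leading column:
$$A_1=\sqrt n\,e_1,\qquad A_i=\sqrt n\big(\alpha e_1+\sqrt{1-\alpha^2}\,e_i\big)\quad(i\ge2).$$
Take $\alpha=1/(20\sqrt{s^*})$ and $(s^*)^2<d\le n$. For $17s^*$-sparse $h$,
$$\|Ah\|_2\ge\sqrt n\big(\sqrt{1-\alpha^2}-\alpha\sqrt{17s^*}\big)\|h\|_2,$$
so RSC holds with $\widetilde\kappa=2$.

For $j\ge2$, taking $m$ proportional to $e_j$ gives $\Gamma(e_j)\le2\sigma/\sqrt n$. The feasible vector $h=\frac{s^*\tau}{2}\big(\alpha,-\frac1{d-1},\dots,-\frac1{d-1}\big)$ gives $\Gamma(e_1)\ge\frac{\sigma}{40}\sqrt{s^*/n}$. Up to logarithms, the first coefficient is as hard to estimate as the whole vector in $\ell_2$.

**An intercept with outliers.** Let $A=[\mathbf 1,\ \sqrt nI_n]$ and $s^*=\lceil n^{3/4}\rceil$. The choice $m=\mathbf 1/n$ and the kernel vector $(1,-\mathbf 1/\sqrt n)$ show that $\Gamma(e_1)\asymp\sigma s^*/n$. For $\sqrt n\le s^*\le n/4$, the minimax error for the intercept has order $\sigma s^*/\big(n\sqrt{\log(e(s^*)^2/n)}\big)$ [15]. Hence the logarithm on the left of (1.1) cannot be removed.

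The Gaussian ensemble with $s^*\ge\sqrt n$ shows the same for the logarithm on the right. There $\Gamma(e_j)\le C\sigma s^*\sqrt{\log d}/n$, whereas $\mathcal R(e_j)\ge\sigma s^*\log d/(80n)$ for most $j$ (Appendix C.5).

## 6 Conclusion

Under RSC, the difficulty of each coefficient can be computed from the design by a convex program. Up to logarithms and $\widetilde\kappa$, exact sparsity gives no more information about a linear functional than an $\ell_1$ bound at the noise level. Once small coefficients are allowed, incoherence and a nearly quadratic sample size are necessary for uniform $\ell_\infty$ recovery at the parametric rate when $d\ge2n$. We have not determined the best power of $\widetilde\kappa$ in (1.1). A characterization up to constants would need a finer quantity than $\Gamma$.

## References

[1] T. B. Armstrong, M. Kolesár, and S. Kwon. Bias-aware inference in regularized regression models. arXiv:2012.14823, 2020.

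[2] Z. Ben-Haim and Y. C. Eldar. The Cramér–Rao bound for estimating a sparse parameter vector. *IEEE Trans. Signal Process.*, 58(6), 2010.

[3] T. T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Ann. Statist.*, 45(2), 2017.

[4] T. T. Cai and M. G. Low. Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.*, 32(2), 2004.

[5] E. J. Candès and M. A. Davenport. How well can we estimate a sparse vector? *Appl. Comput. Harmon. Anal.*, 34(2), 2013.

[6] E. J. Candès and T. Tao. The Dantzig selector: Statistical estimation when $p$ is much larger than $n$. *Ann. Statist.*, 35(6), 2007.

[7] Z. Chen, J. Li, K. Tian, and Y. Zhu. Separating oblivious and adaptive models of variable selection. arXiv:2602.16568, 2026.

[8] O. Collier, L. Comminges, and A. B. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.*, 45(3), 2017.

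[9] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[10] D. L. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 22(1), 1994.

[11] Y. I. Ingster, A. B. Tsybakov, and N. Verzelen. Detection boundary in sparse regression. *Electron. J. Stat.*, 4, 2010.

[12] A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.*, 15, 2014.

[13] A. Javanmard and A. Montanari. Debiasing the Lasso: Optimal sample size for Gaussian designs. *Ann. Statist.*, 46(6A), 2018.

[14] A. Juditsky and A. Nemirovski. Accuracy guarantees for $\ell_1$-recovery. *IEEE Trans. Inf. Theory*, 57(12), 2011.

[15] S. Kotekal and C. Gao. Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350, 2024.

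[16] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113, 1999.

[17] P.-L. Loh and M. J. Wainwright. Support recovery without incoherence: A case for nonconvex regularization. *Ann. Statist.*, 45(6), 2017.

[18] K. Lounici. Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators. *Electron. J. Stat.*, 2, 2008.

[19] R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields*, 166, 2016.

[20] R. Somani, C. Gupta, P. Jain, and P. Netrapalli. Support recovery for orthogonal matching pursuit: Upper and lower bounds. In *NeurIPS*, 2018.

[21] S. van de Geer, P. Bühlmann, Y. Ritov, and R. Dezeure. On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.*, 42(3), 2014.

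[22] C.-H. Zhang and S. S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B*, 76(1), 2014.

## A Gaussian identities

**Lemma A.1.** *Let $\mathcal E_w=\exp(\langle w,g\rangle-\|w\|_2^2/2)$ and $F(v)=\mathbb Ef(v+g)$.*

1. *If $f(v+g)$ is square integrable, then $F(v+w)=\mathbb E[f(v+g)\mathcal E_w]$ and $\nabla F(v)=\mathbb E[f(v+g)g]$.*
2. *$\mathbb E[\mathcal E_w\mathcal E_{w'}]=e^{\langle w,w'\rangle}$ and $\mathbb E[\mathcal E_w\langle a,g\rangle]=\langle a,w\rangle$.*
3. *If $Y$ is independent of $g$, then $\mathrm{TV}(Y+g,Y+w+g)\le0.4\|w\|_2$.*

*Proof.* The function $\mathcal E_w$ is the density of $\mathcal N(w,I)$ relative to $\mathcal N(0,I)$. This gives part 2 and the first identity in part 1. Differentiating at $w=0$ gives the second identity.

For part 3, condition on $Y$. The distance between the two Gaussians is $P\{|\mathcal N(0,1)|\le\|w\|_2/2\}\le\|w\|_2/\sqrt{2\pi}$. $\square$

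## B Proofs of results in Section 3

### B.1 Proof of Theorem 3.1

We first recall a sampling argument (see [19]). For $h\ne0$, let $z$ be the average of $s$ independent vectors, each equal to $\|h\|_1\operatorname{sign}(h_i)e_i$ with probability $|h_i|/\|h\|_1$. Put $N=A^TA-\rho_s^-I$. Since $z$ is $s$-sparse,
$$0\le\mathbb E\,z^TNz\le\Big(1-\frac1s\Big)h^TNh+\frac{\rho_1^+\|h\|_1^2}{s}.$$
Therefore
$$\|Ah\|_2^2\ge\rho_s^-\|h\|_2^2-\frac{\rho_1^+\|h\|_1^2}{s-1}.\tag{B.1}$$

By a union bound, with probability at least $1-\delta$ we have $\|A^T\eta\|_\infty\le\sigma\ell\sqrt{\rho_1^+}$ and $|\langle m_c,\eta\rangle|\le\sigma\ell\|m_c\|_2$ for all $c\in\mathcal C$. Work on this event, and put $h=\hat x-\bar x$, $S=\operatorname{supp}\bar x$ and $k=|S|$.

Since $\bar x$ is feasible in step 2, we have $\|h\|_1\le2\|h_S\|_1\le2\sqrt k\|h\|_2$. Then (B.1) and Definition 2.1 give $\|Ah\|_2^2\ge\rho_s^-\|h\|_2^2/2$. Feasibility of both vectors gives $\|Ah\|_2^2\le2\sigma\ell\sqrt{\rho_1^+}\|h\|_1$. Combining the three inequalities,
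$$\|h\|_1\le\frac{16k\sigma\ell\sqrt{\rho_1^+}}{\rho_s^-}\le16\widetilde\kappa\ell\tau k.$$

Now (3.1) follows from the identity
$$\hat f_c-\langle c,\bar x\rangle=\langle m_c,\eta\rangle+\langle c-A^Tm_c,h\rangle.$$
Adding the bound on $\langle m_c,\eta\rangle$ gives (3.2). $\square$

### B.2 Proof of Theorem 3.2

With probability at least $1-\delta$, $\|M\eta\|_\infty\le t$, so $\bar x$ is feasible. Then $h=\hat x-\bar x$ satisfies $\|MAh\|_\infty\le2t$ and $\|h\|_1\le2\|\bar x\|_0\|h\|_\infty$. Hence
$$\|h\|_\infty\le2t+\mu\|h\|_1\le2t+\tfrac12\|h\|_\infty.\qquad\square$$

### B.3 Proof of Corollary 3.2.1

The singular values of an $n\times s$ standard Gaussian matrix lie within $\sqrt s+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [9]. A union bound gives $\rho_1^+\le2n$ and $\rho^-_{33s^*}\ge n/2$ with probability $1-o(1)$. Thus RSC holds with $\widetilde\kappa=4$.

For $i\ne j$, the variable $\langle A_i,A_j\rangle/\|A_j\|_2$ is standard normal. With probability $1-o(1)$, all of these have absolute value at most $3\sqrt{\log d}$. Taking $m=A_j/\|A_j\|_2^2$ in (2.2) gives
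$$\Gamma(e_j)\le C\sigma\Big(\frac1{\sqrt n}+\frac{s^*\sqrt{\log d}}{n}\Big).$$
Apply Theorem 3.1 with $\delta=0.1$. $\square$

## C Proofs of results in Section 4

In C.2–C.4 we replace $(A,\bar x,y,c)$ by $(A/\sqrt{\rho_1^+},\ \bar x/\tau,\ y/\sigma,\ \tau c)$. We may therefore assume $\sigma=\rho_1^+=\tau=1$.

### C.1 Proof of Lemma 4.1

Define
$$\psi_i=\int\mathcal E_{tB_i}\,\nu(dt)-\langle B_i,g\rangle,\qquad G_{ij}=\mathbb E[\psi_i\psi_j].\tag{C.1}$$
Then $G\succeq0$ and $\mathbb E\psi_i=0$.

Let $\nu_l=\int t^l\,\nu(dt)$. By (4.1), $\nu_1=1$, all other $\nu_l$ with $l\le L$ vanish, and $|\nu_l|\le4\sqrt L\,\theta^l$. Lemma A.1(2) gives
$$G_{ii}=\sum_{l\ge0}\frac{\nu_l^2\|B_i\|_2^{2l}}{l!}-\|B_i\|_2^2=\sum_{l>L}\frac{\nu_l^2\|B_i\|_2^{2l}}{l!}.$$
For $l>L$ we have $\theta^{2l}/l!\le(e\theta^2/l)^l\le5^{-l}$. Therefore
$$G_{ii}\le16L\sum_{l>L}5^{-l}=4L\,5^{-L}\le2^{1-L}.$$
The triangle inequality in $L_2$ then gives $\sqrt{h^TGh}\le\epsilon_L\|h\|_1$.

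For $a\in[0,1]$, let $\Lambda_a=a\Lambda^++(1-a)\Lambda^-$. Let $X_a$ be the sum of the points of a Poisson process with intensity $\Lambda_a$, and put $Y_a=BX_a+(1-a)Bh$. Fix a measurable set $E$, and let $f=1_E-\frac12$ and $F(v)=\mathbb Ef(v+g)$. Since $\Lambda_a$ has mass $\lambda$ for every $a$,
$$\mathbb EF(Y_a)=e^{-\lambda}\sum_{N\ge0}\frac1{N!}\int F\Big(B\sum_{l=1}^Nx_l+(1-a)Bh\Big)\,\Lambda_a(dx_1)\cdots\Lambda_a(dx_N).$$

Both $F$ and $\nabla F$ are bounded, so we may differentiate term by term:
$$\frac{d}{da}\mathbb EF(Y_a)=\mathbb E\Big[\sum_ih_i\int F(Y_a+tB_i)\,\nu(dt)-\langle\nabla F(Y_a),Bh\rangle\Big].$$
By Lemma A.1(1), the right side equals $\mathbb E\big[f(Y_a+g)\sum_ih_i\psi_i\big]$. Since $|f|\le\frac12$, its absolute value is at most $\frac12\sqrt{h^TGh}$. Integrating over $a$ and taking the supremum over $E$ proves the lemma. $\square$

### C.2 Proof of Theorem 4.2 and Corollary 4.2.1

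Take $L=\lceil2\log_2(2s^*)\rceil$, so that $L\le4.33\log2s^*$ and $2^{-L/2}\le1/(2s^*)$. Every $h$ with $\|h\|_1\le r_-$ then satisfies
$$2\sqrt{2L}\,\|h\|_1\le\frac{s^*}{10},\qquad 2^{-L/2}\|h\|_1\le0.02.\tag{C.2}$$

**Estimation.** Suppose $\hat f$ has error at most $R>0$ with probability at least $0.9$ on every $s^*$-sparse vector. Then $|c_i|\le2R$ for all $i$. Otherwise the laws of $y$ under $\bar x=0$ and $\bar x=e_i$ would be at distance at least $0.8$, contradicting Lemma A.1(3).

Append the row $c^T/(2R)$ to $A$, and call the result $B$. Its columns have norm at most $\sqrt2$. Suppose, for a contradiction, that some $h$ satisfies
$$\|Ah\|_2\le1,\qquad\|h\|_1\le r_-,\qquad D:=\frac{\langle c,h\rangle}{2R}>5.$$

Apply Lemma 4.1 to $B/\sqrt2$ and $\sqrt2h$, and divide the resulting random vectors by $\sqrt2$. By (4.2), (C.2) and Markov's inequality, the vectors $X^\pm$ so obtained are each $s^*$-sparse with probability at least $0.9$. With $g_0$ an independent standard normal variable, consider two laws for a pair $(y,y_0)$:
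$$P^+:\ \Big(AX^++g,\ \frac{\langle c,X^+\rangle}{2R}+g_0\Big),\qquad P^-:\ \Big(AX^-+g,\ \frac{\langle c,X^-\rangle}{2R}+D+g_0\Big).$$
The law $P^-$ differs from the second law in Lemma 4.1 only by the shift $(Ah,0)$. Hence $\mathrm{TV}(P^+,P^-)\le0.02+0.4$.

Now consider the event $E=\{y_0-\hat f(y)/(2R)\le5/2\}$. Under either law, with probability at least $0.8$, $\hat f(y)$ is within $R$ of the corresponding $\langle c,X^\pm\rangle$. Since $P\{g_0>2\}<0.03$, we obtain $P^+(E)\ge0.77$ and $P^-(E)\le0.23$. This contradicts the bound $0.42$.

Thus $\omega(c;r_-)\le10R$. The second inequality of the theorem follows from the scaling property after Definition 2.2.

**Testing.** Let $0\le b\le\omega(e_j;r_-)$. Choose $v$ with $v_j=b$, $\|Av\|_2\le1$ and $\|v\|_1\le r_-$. Apply Lemma 4.1 to $A$ and $h=be_j-v$. Since $h_j=0$, the vectors $X^+$ and $X^-+be_j$ have $j$th coordinates $0$ and $b$.

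By (C.2), $P\{\|X^\pm\|_0\ge s^*\}\le0.1$, so each of these two vectors is $s^*$-sparse with probability at least $0.9$. Since $Ah=bA_j-Av$, the two laws of $y$ are at distance at most $0.42$. Therefore
$$\mathrm{err}_j(b)\ge1-0.42-0.2>\tfrac13.$$

**The corollary.** We have $\omega(e_j;r_-)\le10V\tau$ for every $j$. Use the minimizers in (2.2) as the rows of $M$, and apply Theorem 3.2. $\square$

### C.3 Proof of Theorem 4.3

By Jensen's inequality we may assume that $\hat f$ is deterministic. Its bias
$$\beta(x)=\mathbb E\hat f(Ax+g)-\langle c,x\rangle$$
satisfies $|\beta(x)|\le R$ on $s^*$-sparse vectors.

Fix $h\ne0$ and take $L$ as in C.2. With $\psi_i$ defined by (C.1) for $B=A$, put
$$W=\langle Ah,g\rangle+\sum_ih_i\psi_i.$$
Then $\mathbb EW=0$ and $(\mathbb EW^2)^{1/2}\le\|Ah\|_2+\epsilon_L\|h\|_1$.

Let $\xi^\pm$ have law $\Lambda^\pm/\lambda$. For any $(s^*-1)$-sparse $z$, Lemma A.1(1) and Cauchy–Schwarz give
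$$\begin{aligned}\lambda\,\mathbb E\big[\beta(z+\xi^+)-\beta(z+\xi^-)\big]&=\mathbb E\big[(\hat f(Az+g)-\langle c,z\rangle)W\big]-\langle c,h\rangle\\&\le R\big(\|Ah\|_2+\epsilon_L\|h\|_1\big)-\langle c,h\rangle.\end{aligned}\tag{C.3}$$

Start with a sum of $s^*$ independent copies of $\xi^-$, and replace them one at a time by independent copies of $\xi^+$. Every such sum is $s^*$-sparse. Apply (C.3) at each step, conditioning on the other summands. The left sides telescope to a quantity that is at least $-2R\lambda$. Consequently,
$$\langle c,h\rangle\le R\|Ah\|_2+R\Big(\epsilon_L+\frac{4\sqrt L}{s^*}\Big)\|h\|_1\le R\|Ah\|_2+\frac{10R\sqrt{\log2s^*}}{s^*}\|h\|_1.$$

The last expression is the support function of the compact convex set
$$\Big\{A^Tm+e:\ \|m\|_2\le R,\ \|e\|_\infty\le\frac{10R\sqrt{\log2s^*}}{s^*}\Big\}.$$
Since $h$ was arbitrary, $c$ belongs to this set. $\square$

### C.4 Proof of Theorem 4.4

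It suffices to find one suitable index in every set $J$ of $2n$ indices. Take $L=\lceil2\log_2(2+u)\rceil+1$. Then $\epsilon_L\le1/(2+u)$ and $L\le6\log(2+u)$, so $b_*\le u/(100\sqrt L)$. Let $G$ be the matrix of Lemma 4.1 for $B=A$.

The vectors in $\ker A$ supported on $J$ form a space of dimension at least $n$. Let $\Pi$ be the orthogonal projection onto an $n$-dimensional subspace of it. Since $\sum_{j\in J}\Pi_{jj}=n$ and $\Pi_{jj}\le1$, at least $n/2$ indices have $\Pi_{jj}\ge1/4$. Also,
$$\sum_{j\in J}(\Pi e_j)^TG(\Pi e_j)=\operatorname{tr}(\Pi G)\le\sum_{i\in J}G_{ii}\le2n\epsilon_L^2.$$
Hence some $j\in J$ satisfies both $\Pi_{jj}\ge1/4$ and $(\Pi e_j)^TG(\Pi e_j)\le4\epsilon_L^2$.

For $0\le b\le b_*$, set $h=b\,(e_j-\Pi e_j/\Pi_{jj})$. Using $\|\Pi e_j\|_2^2=\Pi_{jj}$, we get
$$h_j=0,\qquad Ah=bA_j,\qquad\|h\|_1\le b\sqrt{2n/\Pi_{jj}}\le3b\sqrt n,\qquad\sqrt{h^TGh}\le9b\epsilon_L.$$

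By Lemma 4.1, the laws of $y$ under $\bar x=X^+$ and $\bar x=X^-+be_j$ are at distance at most $4.5\,b\epsilon_L\le0.05$. By (4.2),
$$\mathbb E\|X^\pm\|_0\le6b\sqrt{nL}\le0.06s^*,$$
so each signal is $s^*$-sparse with probability at least $0.94$. Their $j$th coordinates are $0$ and $b$. Thus
$$\mathrm{err}_j(b)\ge1-0.05-0.12>\tfrac45.$$

Finally, an estimator with error below $b_*/2$ with probability $0.9$ would give $\mathrm{err}_j(b_*)\le0.2$. Hence $\mathcal R(e_j)\ge b_*/2$. $\square$

### C.5 Proof of Theorem 4.5

Take $\sigma=1$, and put
$$k=s^*-1,\qquad a^2=\frac{\log d}{100n},\qquad v=1+ka^2\le1.01.$$
For each $j$ we construct a prior under which $\bar x_j$ is large and the law of $y$ is close to the same reference $Q=\mathcal N(0,vI_n)$.

**The prior.** Fix $j$. Let $w=A_j/\|A_j\|_2$. For $i\ne j$, let $\zeta_i=\langle w,A_i\rangle$ and $A_i'=A_i-\zeta_iw$. Given $A_j$, the $\zeta_i$ are independent standard normal variables. The $A_i'$ are independent standard Gaussian vectors in $w^\perp$, and they are independent of $\zeta$.

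The set $J=\{i\ne j:\zeta_i\ge\frac12\sqrt{\log d}\}$ has binomial size with mean $d^{7/8-o(1)}$. So, with probability $1-o(1)$, we have $|J|\ge d^{5/6}$ and $\|A_j\|_2\le2\sqrt n$. Condition on such $A_j$ and $\zeta$.

Choose a uniformly random $k$-subset $T\subseteq J$. Set $\bar x_i=-a$ for $i\in T$, set
$$\bar x_j=\frac{a}{\|A_j\|_2}\sum_{i\in T}\zeta_i\ \ge\ b_0:=\frac{s^*\log d}{80n},$$
and set all other coordinates to zero. Then $A\bar x=-a\sum_{i\in T}A_i'$ lies in $w^\perp$.

**Distance to the reference.** We use the second moment method as in [11]. Let $P'$ and $Q'$ be the laws of the projection of $y$ onto $w^\perp$, under the prior and under $Q$ respectively.

For a centered bivariate normal density $p$ with variances $v$ and covariance $t\in[0,v)$, and for the density $q$ of $\mathcal N(0,v)$, direct integration gives
$$\int\frac{p(z,z)}{q(z)}\,dz=\frac v{v-t}.$$
Let $T'$ be an independent copy of $T$, and take $t=a^2|T\cap T'|$. Since $v-t\ge1$, the integral is at most $e^t$. Averaging over $A'$ in each of the $n-1$ coordinates gives
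$$\mathbb E_{A'}\big[1+\chi^2(P'\,\|\,Q')\big]\le\mathbb E\,d^{|T\cap T'|/100}\le\exp\Big(\frac{k^2d^{1/100}}{|J|}\Big)=1+o(1).$$
The second inequality uses
$$\mathbb E(1+z)^{|T\cap T'|}\le\sum_l\binom kl\Big(\frac{zk}{|J|}\Big)^l\qquad(z\ge0).$$

The component of $y$ along $w$ is independent of the projection. It is $\mathcal N(0,1)$ under the prior and $\mathcal N(0,v)$ under $Q$. By Pinsker's inequality, these two laws are at distance at most $0.01$.

Call $j$ *good* if this prior exists and its law of $y$ is within $0.02$ of $Q$. Each $j$ is good with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$, a fraction $1-o(1)$ of the indices are good.

**Consequences.** Since $\sum_jQ\{j\in\hat S\}\le d/10$, some good $j$ has $Q\{j\in\hat S\}\le1/5$. Under its prior, $P\{j\in\hat S\}\le0.22$. Some signal in the support of that prior therefore satisfies the first claim.

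For good $j$, the negative of the prior also gives a law within $0.02$ of $Q$, by symmetry. These two priors have $\bar x_j\ge b_0$ and $\bar x_j\le-b_0$, and their laws of $y$ are within $0.04$ of each other. Hence $\mathcal R_\infty\ge\mathcal R(e_j)\ge b_0$.

For the remaining term, apply Fano's inequality to the $d$ signals $\tau\sqrt{\log d}\,e_j$. Each has Kullback–Leibler divergence at most $\frac12\log d$ from pure noise, so $\mathcal R_\infty\ge\frac12\tau\sqrt{\log d}$ for $d\ge6$. Since $n\ge2\log d$, we have $\rho_1^+\le9n$ with probability $1-o(1)$. This proves the second claim. $\square$
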